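# Identifying Generic Diffusive tanh Networks from One Non-Equilibrium Snapshot

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamics are usually learned from cross-sectional data by comparing several time points or by assuming a steady state. We show that neither is needed when the drift is a generic tanh or sigmoid network with one hidden layer. One marginal, taken at an unknown positive time from an unknown initial law, determines the network up to the unit of time, among networks of the same type with no more hidden units. We prove this for two types. The first is confining gradient networks with isotropic noise in dimension $d\ge2$. The second is non-reversible networks in dimension $d\ge3$ with a positive scalar leak, an unknown constant noise covariance and a sub-Gaussian initial law. The exceptional weights form a null set that does not depend on the time or the initial law. Given a compact parameter set of the true width and a lower bound on the elapsed time, recovery is Hölder stable. Under a moment condition, a Wasserstein estimator then converges at a polynomial rate.

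## 1. Motivation

Sequencing a cell destroys it, so models of differentiation are fitted to snapshots of a population. Hashimoto, Gifford and Jaakkola (2016) proposed fitting a noisy recurrent network to such data and asked how few snapshots determine the dynamics. They restricted the drift to a gradient, because rotations can be invisible, and took the noise level and observation times as known. They conjectured that three snapshots suffice in several dimensions, and obtained this for finitely many candidates and a random third time.

The most common experiment supplies less. A tissue is sampled once, the ages of its cells are unknown, and there is no reason to assume equilibrium. Such a sample satisfies no usable equation, since the time derivative in the Fokker–Planck equation is unobserved. The unknown initial law also has as many degrees of freedom as the data. Without a model class the problem is hopeless: a smooth positive density $u$ solves the stationary equation for the drift $\nabla\log u$.

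For generic sigmoid networks the problem has a unique solution. Each hidden unit has poles in the complex domain, and any period of diffusion makes the density branch along the nearest of them. The branching encodes the weights in a way that the initial law cannot disguise.

The contributions are as follows.

- One snapshot identifies a generic confining gradient network, up to the unit of time, among gradient networks of no greater width. A second, different snapshot at a known lag fixes that unit. This proves a stronger form of the conjecture within the model class of Hashimoto et al., for almost all weights.
- Reversibility can be dropped when $d\ge3$, the network has a positive scalar leak, and the initial law is sub-Gaussian. One snapshot then also determines the rotational part of a generic drift and the full noise covariance, up to the same factor.
- Recovery is Hölder stable on compact sets of networks of the true width, given a lower bound on the elapsed time. The fitted initial law is unrestricted.

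The conjecture for arbitrary nonparametric potentials is not settled here.

## 2. Prior work

### 2.1. Time courses

A full curve of marginals determines a gradient drift (Hashimoto et al., 2016; Lavenant et al., 2024). Guan et al. (2026) also recover a scalar diffusivity away from equilibrium, and show that three randomly timed marginals separate countably many candidates. Yu and Li (2026) identify general smooth coefficients from a full time interval, for a comeager set of initial densities. Nguyen and Malysheva (2026) give rank conditions that use marginals together with their time derivatives. The drift classes in these works are mostly larger than ours, but each result needs several times or a time derivative.

### 2.2. Stationary data

Weinreb et al. (2018) describe the ambiguities of inference from one snapshot and remove them by assuming, among other things, a steady state and a gradient drift. Non-reversible stationary models have been identified under known graph constraints, for linear drifts by Dettling et al. (2023) and for nonlinear drifts by Schwank and Drton (2026). The latter result excludes two-cycles and assumes known noise and a concavity condition. These arguments rest on the stationary equation, which is unavailable here. Section 6.3 exhibits an ambiguity that arises only out of equilibrium.

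### 2.3. Networks and singular equations

Albertini and Sontag (1993) identify recurrent networks from input–output behavior. The idea of reading a tanh network from complex poles is used by Fefferman (1994), where the network function itself is observed. Lemma 3 below is a quantitative case of the theory of Fuchsian partial differential equations (Baouendi and Goulaouic, 1973; Tahara, 1979). The growth condition in Section 4.1 is a variant of Nelson's (1959) analytic vectors, and Lemma 1(b) is Bernstein's classical argument for separate analyticity.

## 3. Snapshots of network diffusions

A **network** $\theta$ of width $K$ is the diffusion on $\mathbb R^d$ given by

$$dX=\mu(X)\,dt+\sqrt{2D}\,dW,\qquad \mu(x)=-\lambda x+c+\sum_{k=1}^K a_k\tanh\ell_k(x).\tag{1}$$

Here $\ell_k(x)=w_k\cdot x+b_k$, the vectors $a_k,w_k,c$ lie in $\mathbb R^d$, the leak $\lambda$ is nonnegative, and $D$ is symmetric positive definite. The marginals solve $\partial_t\rho=A\rho$, where

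$$A\rho=\operatorname{div}(D\nabla\rho-\mu\rho).$$

Permuting the units, or replacing $(a_k,\ell_k)$ by $(-a_k,-\ell_k)$, is called **relabeling**. Multiplying $(\mu,D)$ by a positive constant changes only the unit of time.

For $w_k\ne0$, define $\kappa_k=w_k\cdot Dw_k$ and the **gain** $\gamma_k=w_k\cdot a_k/\kappa_k$. A **gradient network** has $D=\sigma^2I$ and each $a_k$ a multiple of $w_k$. Its drift is $-\nabla\Psi$, where

$$\Psi(x)=\tfrac\lambda2|x|^2-c\cdot x-\sigma^2\sum_k\gamma_k\log\cosh\ell_k(x).$$

**Definition 1 (Snapshot).** A *snapshot* of $\theta$, of age $T>0$, is the density of $X(T)$ for some law of $X(0)$. It is *light* if that law satisfies $\mathbb E e^{\delta|X(0)|^2}<\infty$ for some $\delta>0$.

By the Markov property, any mixture of snapshots of ages at least $\tau$ is a snapshot of age $\tau$. The definition therefore covers pooled and unsynchronized populations.

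**Definition 2 (General position).** The hidden layer is in *general position* if:

- the $w_k$ span $\mathbb R^d$ and no two are parallel;
- any three of the $\ell_k$ are linearly independent over $\mathbb R$;
- $\ell_1,\dots,\ell_K$ are linearly independent over $\mathbb Q$.

This holds for almost every hidden layer with $K\ge d\ge2$. It also holds whenever the $w_k$ form a basis.

**Definition 3 (Admissible network).** A network is *admissible* if its hidden layer is in general position and one of the following holds.

- **(G)** It is a gradient network, $d\ge2$, and $e^{-\Psi/\sigma^2}$ is integrable. No two $w_k$ are orthogonal, and the gains are algebraically independent over $\mathbb Q$.
- **(F)** Its output weights are free, $d\ge3$ and $\lambda>0$. The tuple $(a_1,\dots,a_K)$ avoids the Lebesgue null set defined in Section 4.3, which depends only on $D,\lambda,c$ and the hidden layer.

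In both cases there is a stationary density $\rho_\infty$. In case (F) this follows from the Lyapunov function $|x|^2$. By Doob's theorem, the marginals converge to $\rho_\infty$ in total variation from every initial law.

Throughout, dot products are bilinear, and the positive constants $C,\delta$ may change from line to line.

## 4. Recoverability of the network

**Theorem 1 (One-snapshot identifiability).** *Let $\theta$ be admissible of width $K$, and let $u$ be a snapshot of $\theta$, assumed light in case (F). Let $\theta'$ be any network of width at most $K$, assumed to be a gradient network in case (G). Suppose $u$ is also a snapshot of $\theta'$, of any age and from any initial law. Then, after relabeling, the hidden layers coincide and*

$$(D',\lambda',c',a_1',\dots,a_K')=\chi\,(D,\lambda,c,a_1,\dots,a_K)\quad\text{for some }\chi>0.$$

The competitor need not be admissible. For two admissible networks of the same type, the theorem can be applied to the wider one. Thus the width is also identified among admissible networks, using light snapshots in case (F).

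The proof has four ingredients. Every snapshot obeys a growth condition (4.1). It has a simple form near a pole (4.2). Its branching part never vanishes (4.3). The growth condition forces a first-order relation on that part (4.4). Section 4.5 recovers the weights from these relations.

### 4.1. A growth condition on snapshots

Suppose that $v$ and the coefficients of $A$ are holomorphic on an open set $O\subset\mathbb C^d$. Let $Q\subset O$ be compact, and let $Q^+\subset O$ be a compact neighborhood of $Q$ on which $|\mu|\le L$. Cauchy's estimates on $j$ nested neighborhoods, together with $y^n\le n!\,e^y$, give

$$\sup_Q|A^jv|\le\big(C(j+L)\big)^{2j}\sup_{Q^+}|v|\le C^j(2j)!\,e^{L}\sup_{Q^+}|v|.\tag{2}$$

Call $v$ **$A$-slow** if, for every compact $Q\subset O$ and every $R>0$,

$$\sup_Q|A^jv|\le C_{Q,R}\,(2j)!\,R^{-2j}\qquad(j\ge0).\tag{3}$$

In that case the series

$$U(\omega,x)=\sum_{j\ge0}\frac{\omega^{2j}}{(2j)!}A^jv(x)\tag{4}$$

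is holomorphic on $\mathbb C\times O$ and solves $\partial_\omega^2U=AU$.

We use the standard propagation of smallness that follows from the two-constants theorem. Let $O$ be connected, let $B\subset O$ be a closed ball of $\mathbb R^d$ or $\mathbb C^d$, and let $Q\subset O$ be compact. There are $\alpha\in(0,1)$ and a compact $Q'\subset O$ such that every holomorphic $f$ on $O$ satisfies

$$\sup_Q|f|\le C\|f\|_{L^2(B)}^\alpha\big(\sup_{Q'}|f|\big)^{1-\alpha}.\tag{5}$$

**Lemma 1 (Spreading).** *Let $O$ and $B$ be as in (5).*

*(a) If (3) holds with the $L^2(B)$ norm on the left, then $v$ is $A$-slow on $O$. In particular, slowness survives analytic continuation along paths that avoid the poles of $\mu$.*

*(b) For $t$ in a compact interval, let $f_t$ be holomorphic on $O$ and locally bounded uniformly in $t$. If $t\mapsto f_t$ is real analytic into $L^2(B)$, then it is real analytic into $C(Q)$ for every compact $Q\subset O$.*

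*Proof.* For (a), apply (5) to $A^jv$ and bound the last factor by (2). The factor $C^j$ is absorbed because $R$ is arbitrary. For (b), the Chebyshev coefficients of $t\mapsto f_t$ are bounded on $Q'$ and decay geometrically in $L^2(B)$. By (5) they decay geometrically on $Q$, which is equivalent to analyticity. ∎

Define the polytope $\Pi=\{\eta\in\mathbb R^d:|w_k\cdot\eta|<\pi/2\text{ for all }k\}$ and the tube $\Omega=\mathbb R^d+i\Pi$.

**Lemma 2 (Snapshots are slow).** *Every snapshot $u$ of any network extends holomorphically to $\Omega$. For compact $Q\subset\Pi$ and $R>0$,*

$$|A^ju(x+i\eta)|\le C\,(2j)!\,R^{-2j}e^{C|x|}\qquad(x\in\mathbb R^d,\ \eta\in Q,\ j\ge0).\tag{6}$$

*The constant is uniform over initial laws, over ages at least $\tau>0$, and over compact sets of networks whose polytopes contain $Q$. For a fixed light snapshot, $e^{C|x|}$ can be replaced by $e^{-\delta|x|^2}$.*

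*Proof.* Let $u=\rho_T$. For the uniform statement we may take $T=\tau$. Put $F(x)=\mu(x)+\lambda x$. Let $Y$ be the Ornstein–Uhlenbeck process obtained by deleting $F$ from (1), with the same initial law, and let $\rho_t^0$ be its density. For $t\in[T/2,2T]$, this density is bounded uniformly in the initial law. In the light case it is $O(e^{-\delta|x|^2})$.

*Extension.* For real $\zeta$, the process $X(t)-t\zeta/T$ solves the equation of $Y$ with the additional drift

$$F_\zeta(t,y)=F(y+t\zeta/T)-(1+\lambda t)\zeta/T.$$

Set $f=(2D)^{-1/2}F_\zeta(t,Y(t))$ and $Z_\zeta=\exp\big(\int_0^Tf\cdot dW-\frac12\int_0^Tf\cdot f\,dt\big)$. Girsanov's theorem gives

$$u(x+\zeta)=\rho_T^0(x)\,\mathbb E[Z_\zeta\mid Y(T)=x].$$

The map $\zeta\mapsto F_\zeta$ is holomorphic from $\Omega$ to the bounded functions, since $\Pi$ is convex and contains $0$. Hence $Z_\zeta$ has locally bounded moments of all orders and is holomorphic in $L^2$. So $\zeta\mapsto u(\cdot+\zeta)$ extends holomorphically from $\Omega$ into $L^2(\mathbb R^d)$, with

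$$\int|u(x+\zeta)|^2/\rho_T^0(x)\,dx\le C\tag{7}$$

locally uniformly in $\zeta$. The Paley–Wiener theorem extends $u$ to $\Omega$. The mean value inequality then gives $|u(x+i\eta)|^2\le C\sup_{B(x,1)}\rho_T^0$.

*Time derivatives.* Consider a solution of $\partial_tv=Av$ on a real cylinder where $|\mu|+|\operatorname{div}\mu|^{1/2}\le L$. Shrink the cylinder by $h$ in space and $h'$ in time. The interior parabolic estimate bounds $\|\partial_tv\|_{L^2}$ on the smaller cylinder by $C(h^{-2}+h'^{-1}+L^2)\|v\|_{L^2}$ on the larger.

Time derivatives of $\rho$ are again solutions. Start from $[T/2,2T]\times B(x,R+1)$, where $L=C(1+|x|+R)$, and apply the estimate $j$ times with $h=R/j$ and $h'=T/(4j)$. The total factor is at most

$$\big(C(j/R+R/T+L)\big)^{2j}\le (C/R)^{2j}(2j)!\,e^{j+R^2/T+RL},$$

with $C$ independent of $R$. The norm of $\rho$ on the starting cylinder is controlled by (7) at $\zeta=0$, applied at each time. Sobolev's inequality in $t$ now gives the claimed bounds for $A^ju=\partial_t^j\rho|_{t=T}$ in $L^2(B(x,1))$.

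Finally, apply (5) and (2) on real translates of a fixed complex domain, as in Lemma 1(a). ∎

### 4.2. Branching at a pole

Unit $k$ has a pole along the complex hyperplane $H_k=\{\ell_k=i\pi/2\}$. Call the unit **exposed** if the convex set

$$H_k^\circ=\{x\in H_k:|\operatorname{Im}\ell_l(x)|<\pi/2\text{ for all }l\ne k\}$$

is nonempty. This set lies in the boundary of $\Omega$. A **slice** is a nonempty set $\Sigma=\{x\in H_k^\circ:\operatorname{Im}x=\eta\}$. It is a translate of the real hyperplane $w_k^\perp$, so a holomorphic function on $H_k^\circ$ that vanishes on $\Sigma$ is zero.

In general position, $\Pi$ is bounded and each of its facets belongs to an exposed unit. We can therefore fix a set $E$ of $d$ exposed units whose vectors $w_k$ form a basis.

**Lemma 3 (Branching).** *Let unit $k$ be exposed, with $\gamma=\gamma_k\notin\mathbb Z$, and put $z=\ell_k-i\pi/2$. For every snapshot $u$ there are unique functions $f,g$, holomorphic near $H_k^\circ$, such that*

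$$u=f+z^\gamma g\qquad\text{on the side }\operatorname{Im}z<0.$$

*They have the following properties.*

*(a) For every $j$, the function $z^{-\gamma}A^j(z^\gamma g)$ is holomorphic near $H_k^\circ$.*

*(b) Near a given point of $H_k^\circ$, both $f$ and $g$ are bounded linear functions of the series $U$ in (4), restricted to a compact subset of $\mathbb C\times\Omega$. The neighborhood and bounds are uniform for nearby networks. For fixed $\gamma$, these linear maps depend analytically on the output weights.*

*(c) If $u$ is light, each derivative of $g$ is $O(e^{-\delta|y|^2})$ on each slice.*

*Proof.* Drop the index $k$ and use coordinates $x=y+zDw/\kappa$, with $y\in H$. Then $\operatorname{div}D\nabla$ is $\kappa\partial_z^2$ plus an operator in $y$ alone. Since $\tanh\ell=\coth z$, we can write

$$\mu=a/z+\mu^{\rm reg},\qquad\beta=w\cdot\mu^{\rm reg},$$

with $\mu^{\rm reg}$ holomorphic near $H^\circ$. Work on a polydisc of small fixed radius about a point $y_0$ of a slice. There $\beta$ is bounded independently of $y_0$, and $|\mu^{\rm reg}|\le L:=C(1+|y_0|)$.

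The operator $\mathcal T=(\kappa\gamma)^{-1}(a-\gamma Dw)\cdot\nabla$ differentiates only in $y$. The equation $\partial_\omega^2U=AU$ takes the form

$$\partial_z\big(\partial_zU-(\gamma/z+\beta/\kappa)U\big)=(\gamma/z)\mathcal TU+\Lambda U,$$

where $\Lambda$ has order two in $(\omega,y)$ and holomorphic coefficients. Put $J=\partial_zU-(\gamma/z+\beta/\kappa+\mathcal T)U$. Then $\Phi=(U,J)^{\mathsf T}$ solves $\partial_z\Phi=(\Gamma/z+N)\Phi$, where

$$\Gamma=\begin{pmatrix}\gamma&0\\0&0\end{pmatrix},\qquad N=\begin{pmatrix}\beta/\kappa+\mathcal T&1\\ \Lambda-\mathcal T(\beta/\kappa+\mathcal T)&-\mathcal T\end{pmatrix}=\sum_{n\ge0}N_nz^n.$$

Define operator series $S=\sum S_nz^n$ and $\tilde S=\sum\tilde S_nz^n$ by $S_0=\tilde S_0=I$ and

$$nS_n-[\Gamma,S_n]=\sum_{i<n}N_{n-1-i}S_i,\qquad n\tilde S_n-[\Gamma,\tilde S_n]=-\sum_{i<n}\tilde S_iN_{n-1-i}.$$

Solving these recursions divides entries by $n$ or $n\pm\gamma$. These numbers have modulus at least $n/C$, because $\gamma\notin\mathbb Z$.

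An entry of $S_n$ or $\tilde S_n$ is therefore a sum of at most $4^n$ terms. Each term is a scalar of size at most $C^p/p!$ times a product of entries of $N_{i_1},\dots,N_{i_p}$, where $\sum(i_\nu+1)=n$. Entry $(i,j)$ of $N$ has order $1+i-j$, so the product has order at most $p+1$. Apply Cauchy's estimate to each factor, losing $\delta/p$ of the radius in $(\omega,y)$. The term then has norm at most

$$C^n(p/\delta+L)^{p+1}/p!\le C_1^ne^{L}.$$

Both series thus converge for $|z|\le2\varepsilon$, as operators that lose $\delta$ in radius, with norm at most $Ce^L$. The number $\varepsilon$ is independent of $y_0$.

The product $S\tilde S$ solves $\partial_zM=[\Gamma/z+N,M]$ with $M(0)=I$. The only formal solution is $I$, so $S\tilde S=I$. Also $\partial_z(\tilde S\Phi)=(\Gamma/z)\tilde S\Phi$. With $z_0=-i\varepsilon$ we obtain

$$\Phi(z)=S(z)\,z^\Gamma z_0^{-\Gamma}\,\tilde S(z_0)\Phi(z_0).\tag{8}$$

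The first row writes $U$ as a holomorphic function plus $z^\gamma$ times another. Setting $\omega=0$ gives $f$ and $g$. Continuation around $z=0$ shows that such a decomposition is unique, even with meromorphic coefficients. So the local decompositions agree on overlaps, and the coefficient of $\omega^{2j}$ gives (a).

Formula (8) gives (b), since the estimates also hold for complex output weights with the same $\gamma$. It gives (c) because the Gaussian decay in Lemma 2 dominates $e^{CL}$. ∎

We say that $u$ **branches at $k$** if $g\not\equiv0$.

### 4.3. Branching persists out of equilibrium

**Lemma 4 (Persistence).** *For every network, initial law and real ball $B$, the map $t\mapsto\rho_t\in L^2(B)$ is analytic on $(0,\infty)$. In the setting of Lemma 3, if a stationary density branches at $k$, then every snapshot does.*

*Proof.* Let $\psi=\exp(-\lambda x\cdot D^{-1}x/2)$ and $\mathcal H=L^2(\psi^{-1}dx)$. With $\rho=\psi h$, the operator $-A$ corresponds to the form

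$$\int(D\nabla h-hF)\cdot\nabla\bar\varphi\;\psi\,dx\tag{9}$$

on $H^1(\psi\,dx)$. This form is closed and sectorial because $F$ is bounded. Hence $A$ generates an analytic semigroup on $\mathcal H$ (Kato, 1976, Chapters VI and IX).

Let $\rho_t^{x_0}$ be the marginal started from the point $x_0$, and fix $T>0$. By (7) and the Gaussian formula for $\rho^0$, we have $\|\rho^{x_0}_{T/2}\|_{\mathcal H}\le Ce^{C|x_0|^2}$. So $t\mapsto\rho_t^{x_0}\in L^2(B)$ is holomorphic on a fixed disc about $T$, with a bound of the same form. On the real diameter, (7) gives the bound $Ce^{-\delta|x_0|^2}$. The two-constants theorem gives a bound independent of $x_0$ on a smaller disc. Integrating against the initial law proves analyticity.

Let $U_t$ and $g_t$ be associated with $\rho_t$. By Lemmas 2 and 1(b), $\rho_t$ is analytic in $t$ on compact subsets of $\Omega$. By (2), so is $U_t$ for small $|\omega|$. A second use of Lemma 1(b) extends this to compact subsets of $\mathbb C\times\Omega$. Lemma 3(b) then shows that $g_t$ is analytic in $t$.

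Uniqueness of the decomposition gives $\partial_t^j(z^\gamma g_t)=A^j(z^\gamma g_t)$. If $g_T\equiv0$, all time derivatives vanish at $T$, so $g_t\equiv0$ for all $t>0$. The bounds (6) are uniform for $t\ge1$, and $\rho_t\to\rho_\infty$. By Montel's theorem, $U_t\to U_\infty$ locally uniformly. Hence $g_\infty\equiv0$, contrary to assumption. ∎

In case (G), $\rho_\infty\propto e^{-\Psi/\sigma^2}$ branches at every exposed unit, because $\cosh\ell_k=i\sinh z$. Case (F) has no such formula, but the conclusion holds almost everywhere.

**Lemma 5 (Generic branching).** *Fix $D$, $\lambda>0$, $c$ and a hidden layer in which unit $k$ is exposed. Then $\rho_\infty$ branches at $k$ for almost all output weights.*

*Proof.* Fix $\gamma\notin\mathbb Z$ and consider the affine space of output weights with $\gamma_k=\gamma$. It contains the point $a^*$ with $a_k=\gamma Dw_k$ and all other $a_l=0$. At that point

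$$\rho_\infty\propto\psi(x)\,e^{x\cdot D^{-1}c}\cosh^\gamma\ell_k(x),$$

which branches at $k$.

Along a line through $a^*$, the forms (9) are an analytic family. Their resolvents are compact because the weight is Gaussian. Zero is an eigenvalue by conservation of mass. It is algebraically simple, because $\mathcal H\subset L^1$ and every solution converges to a multiple of $\rho_\infty$. Thus $\rho_\infty\in\mathcal H$ is analytic along the line (Kato, 1976, Chapter VII).

As in Lemma 4, $g_\infty$ is then analytic along the line. It is nonzero at $a^*$, so it vanishes identically only at a discrete set of points of the line. Its Taylor coefficients are continuous in the output weights where $\gamma_k\notin\mathbb Z$, so the exceptional set is measurable. Integrate in polar coordinates about $a^*$, and then over $\gamma$. ∎

We can now complete Definition 3. Write $x_{kl}=w_l\cdot a_k$ and $D_{kl}=w_k\cdot Dw_l$. Case (F) requires three conditions, each of which fails only on a null set:

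1. Every $x_{kl}$ is nonzero.
2. The $d^2$ numbers $\gamma_k$ and $x_{kl}$, for $k\ne l$ in $E$, are algebraically independent over the field generated over $\mathbb Q$ by the $D_{kl}$.
3. The density $\rho_\infty$ branches at every $k\in E$.

The numbers in condition 2 are linear coordinates for $(a_k)_{k\in E}$, so that condition removes countably many algebraic hypersurfaces.

### 4.4. A relation along the pole

Define rational functions of $\gamma$ by $q_0=1/\gamma$ and

$$(2m+1)(\gamma+2m)\,q_m=1+2m(\gamma+2m-1)\,q_{m-1},\qquad p_m=\frac{1+\gamma q_m}{2},\qquad r_m=\frac{q_m}{p_m}.$$

Induction gives $\gamma q_m=1-4m/(3\gamma)+O(\gamma^{-2})$ as $\gamma\to\infty$. Hence $1/r_m(s-2m)=s-4m/3+O(1/s)$. All coefficients are rational, so $p_m$ and $q_m$ are nonzero at transcendental arguments. For the same reason, if $s$ is transcendental then

$$r_m(s-2m)=r_{m'}(s-2m')\quad\Longrightarrow\quad m=m'.\tag{10}$$

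The next lemma is local and makes no genericity assumption. Let $z$ be affine with real gradient $w\ne0$. Suppose that $\mu=a/z+\mu^{\rm reg}$ near a point of $H=\{z=0\}$, with $a\in\mathbb R^d$ possibly zero and $\mu^{\rm reg}$ holomorphic. Put $\kappa=w\cdot Dw$, $\gamma=w\cdot a/\kappa$ and $\beta=w\cdot\mu^{\rm reg}$.

**Lemma 6 (Polar relation).** *Let $v=z^sG$, where $s\in\mathbb R\setminus\mathbb Z$ and $G$ is holomorphic with $G|_H\not\equiv0$. If $v$ is $A$-slow off $H$, then $s=\gamma+2m$ for an integer $m\ge0$. Moreover, on $H$,*

$$V\cdot\nabla G=\frac{p_m\beta}{\kappa}\,G,\qquad\text{where }V=\frac{2p_mDw-q_ma}{\kappa}\text{ satisfies }w\cdot V=1.\tag{11}$$

*Proof.* Direct differentiation gives

$$A(z^sG)=z^{s-2}\Big[\kappa(s-1)(s-\gamma)G+z\big((2sDw-a)\cdot\nabla G-s\beta G\big)+O(z^2)\Big].\tag{12}$$

Thus $A^jv=z^{s-2j}G_j$, with $G_j$ holomorphic and

$$G_j|_H=\kappa^j\prod_{i<j}(s-2i-1)(s-2i-\gamma)\;G|_H.$$

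If no factor ever vanishes, the product has modulus at least $C^{-j}(2j)!$. But slowness on a small circle about $z=0$, with the maximum principle, bounds $G_j|_H$ by $C_R(2j)!R^{-2j}$ for every $R$. So some factor vanishes. Since $s\notin\mathbb Z$, this means $s=\gamma+2m$.

Write $B_mG=\big((2p_mDw-q_ma)\cdot\nabla G-p_m\beta G\big)|_H$. We claim that every holomorphic $G$ satisfies

$$A^{m+1}(z^{\gamma+2m}G)=z^{\gamma-1}\big(C_mB_mG+O(z)\big),\qquad C_m\ne0.\tag{13}$$

For $m=0$ this is (12), with $C_0=\gamma$. For $m\ge1$, let $\tilde G$ be the bracket in (12) at $s=\gamma+2m$. Using $2p_{m-1}-\gamma q_{m-1}=1$ and the recursion,

$$B_{m-1}\tilde G=\kappa\big[2m(s-1)B_{m-1}G+(2sDw-a)\cdot\nabla G-s\beta G\big]=\kappa(2m+1)s\,B_mG.$$

This proves (13) by induction.

The function $A^{m+1}v$ is also slow, and $\gamma-1$ is not of the form $\gamma+2j$. The first part of the proof therefore forces $B_mG=0$, which is (11). ∎

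The next lemma separates the two sides of a difference of such relations.

**Lemma 7 (Gaussian tails).** *Let $G\not\equiv0$ be real analytic on a slice $\Sigma$, with $G=O(e^{-\delta|y|^2})$. Suppose $\xi\cdot\nabla G=\varphi G$, where $\xi$ is a constant real vector tangent to $\Sigma$ and $\varphi$ is continuous. Assume that for each $\varepsilon>0$ there is a nonempty open set of $y\in\Sigma$ with $|\varphi(y+t\xi)|\le C_y+\varepsilon t$ for all $t\ge0$. Then $\xi=0$ and $\varphi=0$.*

*Proof.* If $\xi\ne0$, take $\varepsilon=\delta|\xi|^2$ and such a point $y$ with $G(y)\ne0$. Integration along the line gives $|G(y+t\xi)|\ge|G(y)|e^{-C_yt-\varepsilon t^2/2}$, contradicting the decay. So $\xi=0$, and $\varphi$ vanishes on the dense set where $G\ne0$. ∎

### 4.5. Recovering the weights

*Proof of Theorem 1.* By Lemma 2, $u$ is $A'$-slow near a real ball. This is the only link between $u$ and $\theta'$ that the proof uses. In case (G), rescale both networks so that $D=D'=I$.

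**Step 1: compare the relations.** Fix $k\in E$. By Lemmas 3 and 4, the branching part $v=z^{\gamma_k}g$ of $u$ is nonzero. Write $v=z^sG$ with $G|_{H_k^\circ}\not\equiv0$. Then $s-\gamma_k$ is an integer, so $s$ is transcendental.

Choose a slice $\Sigma$ whose imaginary part $\eta$ satisfies $w_l'\cdot\eta\notin\pi/2+\pi\mathbb Z$ for every $w'_l$ not parallel to $w_k$. Almost every slice qualifies. Near $\Sigma$ we have $\mu'=\hat a_k/z+\mu'^{\rm reg}$ for a real vector $\hat a_k$. Define $\kappa'_k,\gamma'_k,\beta'_k$ from this expansion as in Section 4.4. Both $\beta_k$ and $\beta'_k$ are bounded on $\Sigma$, since $w_k\cdot x$ is constant there.

Removing the poles of $\mu'$ leaves $\Omega$ connected. By Lemma 1(a), $u$ and its continuation around $H_k$ are slow for both $A$ and $A'$. Their difference is $(e^{2\pi i\gamma_k}-1)v$, so $v$ is slow for both operators. Lemma 6 gives

$$s=\gamma_k+2m_k=\gamma'_k+2m'_k$$

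and two versions of (11). Abbreviate $p=p_{m_k}(\gamma_k)$ and $p'=p_{m'_k}(\gamma'_k)$. Subtracting the two versions gives

$$(V-V')\cdot\nabla G=\big(p\beta_k/\kappa_k-p'\beta'_k/\kappa'_k\big)G.$$

The vector $V-V'$ is real and orthogonal to $w_k$. In case (F), Lemmas 3(c) and 7 show that both coefficients vanish. In case (G), $V=V'=w_k/|w_k|^2$, so the same conclusion holds without a tail assumption.

Put $\chi_k=p\kappa'_k/(p'\kappa_k)$, $\varrho_k=r_{m_k}(\gamma_k)$ and $\varrho'_k=r_{m'_k}(\gamma'_k)$. All three are nonzero. We have shown that

$$\beta'_k=\chi_k\beta_k\ \text{ on }H_k,\qquad 2D'w_k-\varrho'_k\hat a_k=\chi_k(2Dw_k-\varrho_ka_k).\tag{14}$$

The first identity extends from $\Sigma$ to all of $H_k$ because both sides are meromorphic.

**Step 2: identify the hidden layer.** On $H_k$,

$$\beta_k=w_k\cdot(c-\lambda x)+\sum_{l\ne k}(w_k\cdot a_l)\tanh\ell_l,\tag{15}$$

and every coefficient $w_k\cdot a_l$ is nonzero. The real parts of the poles of term $l$ form the flat $\{x\in\mathbb R^d:\ell_k=\ell_l=0\}$. By general position, these $K-1$ flats are distinct.

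A unit of $\theta'$ contributes poles to $\beta'_k$ over at most one flat, and contributes none if it is parallel to $w_k$. Since $\gamma'_k\ne0$, some unit of $\theta'$ has a pole along $H_k$ itself, and its affine function is a multiple of $\ell_k$. Thus $\theta'$ has exactly $K$ units. For each $l\ne k$, exactly one of them, say $\ell'$, has the same poles on $H_k$ as $\ell_l$.

Equality of these pole sets means that $\ell'=\pm\ell_l+i\pi n$ on $H_k$ for an integer $n$. The coefficients are real, so $\ell'=\pm\ell_l+2n\ell_k$. Up to signs, the hidden layer of $\theta'$ therefore consists of

$$\text{a multiple of }\ell_k,\qquad\text{and}\qquad\ell_l+2n_{kl}\ell_k\quad(l\ne k,\ n_{kl}\in\mathbb Z).$$

Compare this list with the one obtained from a second index $j\in E$. Independence of triples shows that the multiples of $\ell_k$ and $\ell_j$ are $\pm\ell_k$ and $\pm\ell_j$, and that $n_{jk}=n_{kj}=0$. Independence over $\mathbb Q$ forces the remaining integers to vanish.

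After relabeling, $\ell'_l=\ell_l$ for all $l$, and $\hat a_k=a'_k$. The residues in (14) give

$$w_k\cdot a'_l=\chi_k\,w_k\cdot a_l\qquad(k\in E,\ l\ne k).\tag{16}$$

**Step 3: show that $m_k=m'_k$ and that the $\chi_k$ agree.** In case (G), take distinct $k,l\in E$. Equation (16) reads $\gamma'_l=\chi_k\gamma_l$, so

$$2(m_l-m'_l)=(\chi_k-1)\gamma_l.$$

Here $\chi_k=p/p'$ lies in $\mathbb Q(\gamma_k)$. Algebraic independence gives $\chi_k=1$ and $m_l=m'_l$.

In case (F), take the dot product of the second identity in (14) with $w_l$, for $l\in E\setminus\{k\}$. By (16),

$$2D'_{kl}=\varrho'_k\chi_lx_{kl}+\chi_k(2D_{kl}-\varrho_kx_{kl}).$$

The left side is symmetric in $k$ and $l$. Hence

$$\chi_kL_{kl}=\chi_lL_{lk},\qquad L_{kl}:=2D_{kl}-\varrho_kx_{kl}-\varrho'_lx_{lk}.\tag{17}$$

Since $d\ge3$, we can choose distinct $j,k,l\in E$ and eliminate the factors $\chi$:

$$L_{jk}L_{kl}L_{lj}=L_{kj}L_{lk}L_{jl}.$$

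Both $\varrho_k$ and $\varrho'_k$ lie in $\mathbb Q(\gamma_k)$. By condition 2, this equality is therefore a polynomial identity in the six variables $x_{jk},\dots,x_{jl}$. The coefficient of $x_{kj}x_{kl}x_{lj}$ gives $\varrho'_k\varrho_k\varrho_l=\varrho_k\varrho'_k\varrho'_l$. Thus $\varrho_l=\varrho'_l$, and (10) gives $m_l=m'_l$, for every $l\in E$. Now $L_{kl}=L_{lk}\ne0$, so (17) shows that all $\chi_k$ equal one number $\chi$.

**Step 4: identify the remaining parameters.** We now have $\gamma'_k=\gamma_k$ and $\kappa'_k=\chi\kappa_k$ for $k\in E$. So $\chi>0$, and (16) also holds for $l=k$. The vectors $(w_k)_{k\in E}$ form a basis, so $a'_l=\chi a_l$ for all $l$. The second identity in (14) gives $D'=\chi D$. The first reduces to

$$w_k\cdot(c'-\chi c)=(\lambda'-\chi\lambda)(i\pi/2-b_k)\qquad(k\in E).$$

Imaginary parts give $\lambda'=\chi\lambda$, and then $c'=\chi c$. ∎

**Corollary 1 (Two snapshots fix the clock).** *In Theorem 1, suppose that both networks carry the same law $\rho_0\ne u$ to $u$ in the same time $T$. Then $\chi=1$.*

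*Proof.* The marginals of $\theta$ started from $\rho_0$ satisfy $\rho_T=\rho_{\chi T}$. If $\chi\ne1$, they are eventually periodic. They converge, so they are eventually equal to $\rho_\infty$. By Lemma 4 they equal $\rho_\infty$ for all $t>0$. Letting $t\to0$ gives $\rho_0=\rho_\infty=u$, a contradiction. ∎

## 5. Inference

Complex continuation is not something one can perform directly on samples. This section shows that the estimator does not need to: fitting the snapshot in Wasserstein distance is enough.

### 5.1. Stability

Fix the unit of time by requiring $\operatorname{tr}D=d$. Let $\operatorname{dist}$ denote Euclidean distance between parameter vectors, minimized over relabelings.

**Theorem 2 (Hölder stability).** *Let $\theta$ and $u$ be as in Theorem 1. Let $\Theta$ be a compact set of normalized networks of width $K$ that contains $\theta$ and, in case (G), consists of gradient networks. For each $\tau>0$ there are $C$ and $\alpha\in(0,1]$ such that*

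$$\operatorname{dist}(\theta',\theta)\le C\,W_1(u',u)^\alpha$$

*for every $\theta'\in\Theta$ and every snapshot $u'$ of $\theta'$ of age at least $\tau$. The constants may depend on $\theta,u,\Theta$ and $\tau$.*

*Proof.* Otherwise there are pairs $(\theta_n,u_n)$ with $\varepsilon_n=\operatorname{dist}(\theta_n,\theta)>0$ and $W_1(u_n,u)\le(\varepsilon_n/n)^n$.

**Step 1: pass to a tangent direction.** Along a subsequence, $\theta_n$ converges to some $\theta'\in\Theta$. The bounds (6) hold uniformly on a thin common tube. So $u_n\to u$ locally uniformly there, and $u$ is $A'$-slow. The proof of Theorem 1 shows that $\theta'$ is a relabeling of $\theta$. After relabeling and taking a further subsequence,

$$\theta_n=\theta+\varepsilon_n\dot\theta+o(\varepsilon_n),\qquad\varepsilon_n\to0,\qquad|\dot\theta|=1.$$

A dot will denote differentiation in the direction $\dot\theta$. We show that $\dot\theta=0$.

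Testing $u_n-u$ against a cutoff times itself, which is uniformly Lipschitz, gives $\|u_n-u\|^2_{L^2(B)}\le CW_1(u_n,u)$. This is smaller than every power of $\varepsilon_n$.

Fix $k\in E$ and a point of $H_k^\circ$. Use the notation $z,\gamma,s,m,v,G$ of Section 4.5. By Lemmas 2 and 3(b), we have $u_n=f_n+v_n$ with $v_n=z_n^{\gamma_n}g_n$, where $f_n,g_n$ are uniformly bounded on a fixed neighborhood of that point.

Follow a path from $B$ through $\Omega$ to a small circle about $z=0$, and then three times around the circle. The continuations of $u_n$ are uniformly bounded near this path. Applying (5) along a finite chain of balls gives $u_n-u=o(\varepsilon_n)$ there.

The differences between successive branches of $u_n$ are $(e^{2\pi i\gamma_n}-1)v_n$ and $e^{2\pi i\gamma_n}(e^{2\pi i\gamma_n}-1)v_n$. Taking their ratio at a point where $v\ne0$ gives $\gamma_n-\gamma=o(\varepsilon_n)$. Hence $\dot\gamma=0$, and $v_n-v=o(\varepsilon_n)$ near the circle.

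For $\tilde\theta$ near $\theta$, define

$$M_j(\tilde\theta)=z_{\tilde\theta}^{-\gamma}A_{\tilde\theta}^jv.$$

This is single-valued on a fixed annulus in $z$ times a small ball in $y$, and it is smooth in $\tilde\theta$. By Lemma 3(a), $M_j(\theta)$ extends holomorphically across the inner disc. Also $M_j(\theta_n)$ is within $o(\varepsilon_n)$ of $z_n^{-\gamma_n}A_{\theta_n}^jv_n$, which extends too. Comparing negative Laurent coefficients shows that $\dot M_j$ has no pole on $H_k$.

**Step 2: the exposed units do not move.** On leading terms in $z$, the operator $A$ acts as $\kappa A_0$, where $A_0z^t=(t-1)(t-\gamma)z^{t-2}$. The only part of $\dot A$ that lowers the order by three comes from moving the pole. It acts on leading terms by

$$z^t\mapsto\kappa\dot\ell_k\,\gamma(t-2)z^{t-3}=\kappa\dot\ell_k\,[\partial_z,A_0]z^t.$$

The commutators in the derivative of $A^m$ telescope. So the possible polar term of $\dot M_m$ is

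$$\kappa^m\dot\ell_kG\,z^{-\gamma}\Big([\partial_z,A_0^m]-\frac\gamma zA_0^m\Big)z^s=-\kappa^m\dot\ell_kG\,z^{-\gamma}\,sA_0^mz^{s-1},$$

with $\dot\ell_kG$ evaluated on $H_k$. Here we used that $A_0^mz^s$ is a multiple of $z^\gamma$. Since $A_0^mz^{s-1}$ is a nonzero multiple of $z^{\gamma-1}$, we conclude that $\dot\ell_k$ vanishes on $H_k$. An affine function with real coefficients that vanishes on $H_k$ is zero. Thus $\dot\ell_k=0$.

**Step 3: differentiate the polar relation.** Along $\theta+\varepsilon\dot\theta$, the function $z$ is now fixed and the gain changes by $O(\varepsilon^2)$. Apply (13) along this line. Since $B_mG=0$ and $\dot M_{m+1}$ has no pole,

$$\dot V\cdot\nabla G=\frac{p_m}{\kappa_k}\big(\dot\beta_k-\dot\chi_k\beta_k\big)G\quad\text{on }H_k^\circ,\qquad\dot\chi_k:=\dot\kappa_k/\kappa_k.$$

In case (G), $\dot V=0$ because $V=w_k/|w_k|^2$ on gradient networks.

In case (F), we apply Lemma 7 with $\xi=\dot V$, which is orthogonal to $w_k$. By (15), the only possibly unbounded terms of $\dot\beta_k$ on a slice are multiples of $\dot\ell_l\operatorname{sech}^2\ell_l$. Along $y+t\xi$, such a term is bounded if $w_l\cdot\xi\ne0$. Otherwise it is affine in $t$, with slope proportional to $\operatorname{sech}^2\ell_l(y)$. These slopes are arbitrarily small on an open set where all $|\operatorname{Re}\ell_l(y)|$, $l\ne k$, are large. So Lemma 7 applies.

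In both cases we obtain

$$\dot\beta_k=\dot\chi_k\beta_k\ \text{ on }H_k,\qquad2\dot Dw_k-\varrho_k\dot a_k=\dot\chi_k(2Dw_k-\varrho_ka_k).\tag{18}$$

The double poles in the first identity must cancel. For $l\ne k$, this makes $\dot\ell_l$ vanish on infinitely many parallel hyperplanes of $H_k$. So it vanishes on $H_k$, and $\dot\ell_l=0$. The simple poles then give $w_k\cdot\dot a_l=\dot\chi_kw_k\cdot a_l$. This also holds for $l=k$, since $\dot\gamma_k=0$.

In case (G), every $\dot\chi_k$ is zero because $D=I$. In case (F), symmetry of $\dot D$ gives $(\dot\chi_k-\dot\chi_l)L_{kl}=0$, as in (17) with $\varrho'=\varrho$. So the $\dot\chi_k$ share a value $\dot\chi$. Then $\dot a_l=\dot\chi a_l$ and $\dot D=\dot\chi D$, and the trace normalization forces $\dot\chi=0$.

Thus $\dot a_l=0$ and $\dot D=0$ in both cases. The first identity in (18) becomes $w_k\cdot\dot c=\dot\lambda(i\pi/2-b_k)$ for $k\in E$. Hence $\dot\lambda=0$ and $\dot c=0$, contradicting $|\dot\theta|=1$. ∎

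### 5.2. A Wasserstein estimator

Let $\hat u_n$ be the empirical law of $n$ independent draws from $u$. Write $\rho_\tau^{\theta',\nu}$ for the marginal of $\theta'$ at time $\tau$ from the initial law $\nu$. Let $(\hat\theta_n,\hat\nu_n)$ be a measurable choice that comes within $1/n$ of

$$\inf_{\theta'\in\Theta}\ \inf_\nu\ W_1\big(\hat u_n,\rho_\tau^{\theta',\nu}\big),$$

where $\nu$ ranges over all probability laws.

**Corollary 2 (Polynomial rate).** *In Theorem 2, suppose that $u$ has age at least $\tau$ and a finite third moment. Then*

$$\mathbb E\operatorname{dist}(\hat\theta_n,\theta)\le Cn^{-\alpha/(d+1)}.$$

*Proof.* The density $u$ is itself a candidate. So the fitted snapshot lies within $2W_1(\hat u_n,u)+1/n$ of $u$. For $d\ge2$ and a finite third moment, Theorem 1 of Fournier and Guillin (2015) implies $\mathbb EW_1(\hat u_n,u)\le Cn^{-1/(d+1)}$. Apply Theorem 2 and Jensen's inequality. ∎

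## 6. Examples

### 6.1. Softplus landscapes

Hashimoto et al. use $\Psi=\sum_kg_k\log(1+e^{w_k\cdot x+b_k})$. Since $\log(1+e^y)=y/2+\log\cosh(y/2)+\log2$, this is a gradient network with $\lambda=0$ and gains $-g_k/\sigma^2$. For $d\ge2$, almost every parameter with an integrable Gibbs density satisfies (G).

Their main experiment predicts day 4 of differentiation from days 0 and 7. Suppose the population follows such a network, and fits are restricted to no greater width. Then the day 7 marginal alone determines $\Psi/\sigma^2$ up to an additive constant. A different day 0 marginal determines $\sigma$, and with it the day 4 prediction.

### 6.2. Regulatory networks with feedback

Taking the $w_k$ to be the coordinate vectors gives the noisy Hopfield model

$$dX=\big(-\lambda X+c+\mathsf J\tanh(X+b)\big)\,dt+\sqrt{2D}\,dW.$$

Fix $d\ge3$ and any $\lambda>0,b,c,D$. For almost every interaction matrix $\mathsf J$, every light snapshot determines $b$, and determines $(\mathsf J,\lambda,c,D)$ up to one positive factor. In particular, it determines the direction and sign of every interaction, including those in two-cycles.

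### 6.3. Coupling is necessary

Take $d=1$, $D=1$ and $\mu=\gamma\tanh x$ with $\gamma<-2$. Put $h=(1+\gamma)/(2+\gamma)$. Substitution shows that

$$\rho_t(x)\propto\cosh^\gamma x\,\Big[h+e^{(4+2\gamma)(t-T)}(\cosh^2x-h)\Big]$$

solves the Fokker–Planck equation. It is integrable, and for small $T$ it is positive at $t=0$. At time $T$ it is proportional to $\cosh^{\gamma+2}x$, the stationary density of the network with gain $\gamma+2$. These two networks share a snapshot, although their stationary densities differ.

Products of this example give gradient networks in every dimension $d\ge2$ that satisfy all of (G) except non-orthogonality and are not identifiable. So the integer shift in Lemma 6 does occur, and some coupling condition is needed to exclude it.

## 7. Discussion

For admissible networks, a single transient marginal determines the dynamics up to the unit of time, within the comparison classes of Theorem 1. The growth condition (3) takes over the role that the stationary equation plays at equilibrium.

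Several limits remain. Theorem 1 does not exclude wider competitors with non-generic weights. Exactly sparse interaction matrices lie in the excluded null set. Deep networks, unobserved coordinates and cell proliferation are not covered. Finally, the exponent in Theorem 2 comes from a compactness argument and may be small. Finding it, and measuring how much further time points improve it, would turn these results into guidance for experimental design.
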